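# Sharp Scaling Laws of Feature Stability in Grokking on Group Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Li₂ account of grokking (Tian, 2025), each hidden node of a 2-layer network climbs an energy function whose local maxima are the learned features. For a group of order $M$, Tian's scaling law states that $n\gtrsim d^2M\log M$ random samples keep the maxima of a $d$-dimensional irreducible representation (irrep). We prove that $n\gtrsim dM(d+\log M)$ samples suffice. Up to its flat directions, every maximum moves by $O(\sqrt{dM(d+\log M)/n})$ in each coordinate, and this rate is attained for every group and every irrep. Sparsely supported features disappear below order $d^2M$ samples. For modular addition we locate the phase transition exactly. Bounded local maxima near the Fourier features exist above $n=\kappa_*M\log M$ and do not exist below it, where $\kappa_*=4.219\ldots$.

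## 1 Introduction

A network trained on part of a multiplication table often fits its training set long before it predicts the other entries. This delay is called *grokking* (Power et al., 2022). Generalization is observed only above a critical amount of data (Varma et al., 2023), and it is natural to ask how that amount depends on the task.

Tian (2025) turned this into a question about a landscape. In the second stage of the Li₂ framework, hidden nodes independently perform gradient ascent on an energy determined by the training set. With the full table, the local maxima come from irreps of the group. The main scaling law of that paper (Theorem 4 there) states that $n\gtrsim d^2M\log(M/\delta)$ samples keep the maxima of a $d$-dimensional irrep with probability $1-\delta$. To our knowledge this is still the best bound, and no lower bound is known.

In this work we improve the law, prove lower bounds, and compute the exact constant for modular addition.

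**Comparison with existing results.** Our sample size is smaller than Tian's by a factor of order $\min(d,\log M)$. It stays below the table size $M^2$ up to $d=c\sqrt M$, whereas the earlier bound exceeds $M^2$ once $d\gg\sqrt{M/\log M}$. The earlier argument varies the mass placed on each irrep. We work in the whole weight space and locate the empirical maxima. The later characterizations of features by He et al. (2026b) and Marchetti et al. (2026) assume complete data.

**Summary.**

- *Scaling law.* All features of an irrep are stable once $n\gtrsim dM(d+\log M)$ (Thm. 1).
- *Optimality.* The error bound is tight for every group and irrep (Thm. 2). The term $d^2M$ is needed even for existence (Thm. 3).
- *Phase transition.* For modular addition the threshold is $\kappa_*M\log M$ (Thm. 4).

## 2 Problem formulation

Let $H$ be a group of order $M$. Each pair $(a,b)\in H\times H$, with label $ab$, enters the training set independently with probability $p=n/M^2$, as in Tian's proof. Let $\xi_{a,b}$ be its indicator.

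A hidden node has weights $w=(u,v)\in\mathbb R^H\times\mathbb R^H$ and activation $(u_a+v_b)^2$. Let $\mu(w)$ be the mean activation over the training set. Tian's energy $\frac12\|\tilde Y^\top\sigma(Xw)\|_2^2$ is then

$$\hat{\mathcal E}(w)=\frac12\sum_{h\in H}\Big(\sum_{ab=h}\xi_{a,b}\big[(u_a+v_b)^2-\mu(w)\big]\Big)^2 .$$

We write $\mathcal E$ for the case $p=1$. Both energies are maximized on a sphere, whose radius is immaterial by homogeneity.

Since the weights are real, we use real irreps. Fix a nontrivial one, $\rho:H\to O(d)$. The dimension $d$ is once or twice that of the corresponding complex irrep. We normalize by

$$\nu=\frac dM,\qquad \langle f,g\rangle=\nu\sum_af_ag_a,\qquad \|f\|^2=\langle f,f\rangle,\qquad \mathbb S=\{w:\|w\|^2=2\}.$$

## 3 Features with full data

For $x,y\in\mathbb R^d$ let $\phi_{x,y}(a)=x^\top\rho(a)y$. The *features* of $\rho$ are the points of

$$\mathcal M_\rho=\{w_0=(\phi_{x_1,x_2},\phi_{x_2,x_3}):x_1,x_2,x_3\text{ are Euclidean unit vectors}\}\subset\mathbb S .$$

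Their entries lie in $[-1,1]$. For modular addition they are pairs of cosines of one frequency, with arbitrary phases.

**Proposition 1 (Local maxima with full data).** *Up to scaling, the local maxima of $\mathcal E$ are exactly the features of the nontrivial real irreps.*

Tian (2025, Thm. 2) describes the maxima through isotypic subspaces. Proposition 1 amends that description: the Fourier coefficients have rank one, and $x_3$ need not be $\pm x_1$. This rank-one structure was established by He et al. (2026b) for a closely related energy. We include a proof for completeness.

**What it means to keep a maximum.** The energy $\mathcal E$ is constant on $\mathcal M_\rho$, and sampling can tilt these flat directions. We therefore separate them from the others. Let $\mathcal S(w_0)$ be the orthogonal complement of the derivatives of $w_0$ with respect to the unit vectors $x_1,x_2,x_3$. It contains $w_0$ and has codimension less than $3d$. A *transversal maximum for $w_0$* is a local maximum of $\hat{\mathcal E}$ on $\mathbb S\cap\mathcal S(w_0)$.

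## 4 The scaling law

### 4.1 Samples that keep the features

Put

$$\varepsilon=\sqrt{\frac{dM\,\big(d+\log(M/\delta)\big)}{n}} .$$

**Theorem 1 (Improved scaling law).** *There are absolute constants $\varepsilon_0,C>0$ such that, for all $H$, $\rho$ and $\delta\in(0,1)$ with $\varepsilon\le\varepsilon_0$, the following hold with probability at least $1-\delta$.*

*(a) Every $w_0\in\mathcal M_\rho$ has exactly one transversal maximum $\hat w$ with $\|\hat w-w_0\|\le1/2$. It satisfies*

$$\|\hat w-w_0\|+\|\hat w-w_0\|_\infty\le C\varepsilon .$$

*(b) Among these points there is one of highest energy, and it is a local maximum of $\hat{\mathcal E}$ on the whole sphere $\mathbb S$.*

The theorem also holds for a uniformly random set of exactly $n$ pairs, with different constants. To see this, replace $\delta$ by $\delta/(M^2+1)$ and condition on the sample size, whose most likely value is $n$.

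### 4.2 Lower bounds

**Theorem 2 (The rate is optimal for every irrep).** *Take $\delta=1/M$, and suppose that $\varepsilon\le\varepsilon_0$ and $n\le M^2/2$. With probability at least $1-C/M$, some $w_0\in\mathcal M_\rho$ has $\|\hat w-w_0\|_\infty\ge c\varepsilon$, where $c>0$ is absolute.*

In this range, keeping all features to a small entrywise accuracy $t$ therefore takes $\Theta(t^{-2}dM(d+\log M))$ samples. With fewer samples, a feature can be lost altogether.

**Theorem 3 (Loss of sparse features).** *There is an absolute constant $c>0$ with the following property. Suppose that $d^2\le cM$ and $M\log M\le n\le cd^2M$. Let $w_0=(u_0,v_0)\in\mathcal M_\rho$, with $u_0$ supported on at most $2M/d$ elements. With probability at least $0.9$, there is no transversal maximum for $w_0$ within distance $c$ of it.*

Such features exist whenever $\rho$ acts by signed permutation matrices. One example is a real Pauli group times a sufficiently large cyclic group.

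## 5 The phase transition in modular addition

Let $H=\mathbb Z_M$ with $M$ prime, so that $d=2$ and the irreps are the frequencies. With $I_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{t\cos x}\,dx$, define

$$\frac1{\kappa_*}=\max_{t>0}\Big(\frac t2+1-I_0(t)\Big),\qquad \kappa_*=4.219\ldots$$

**Theorem 4 (Sharp threshold).** *There is an absolute constant $r>0$ such that the following hold for fixed $\kappa>0$ and $n=\kappa M\log M$, as $M\to\infty$.*

*(a) Let $\kappa>\kappa_*$. There is $K=K(\kappa)$ such that, for each frequency $\rho$, with probability $1-o(1)$, the energy $\hat{\mathcal E}$ has a local maximum $w\in\mathbb S$ with $\|w\|_\infty\le K$ at distance $o(1)$ from $\mathcal M_\rho$.*

*(b) Let $\kappa<\kappa_*$ and fix any $K$. With probability $1-o(1)$, no local maximum $w\in\mathbb S$ with $\|w\|_\infty\le K$ lies within distance $r$ of a feature of any frequency.*

The entrywise bound separates features from memorization. A node on $\mathbb S$ that stores a single pair has entries of order $\sqrt M$.

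## 6 Discussion

**Where the law comes from.** The curvature of the energy in the coordinate $u_a$ contains, to first order, the term

$$\frac{dM}{n}\sum_b\xi_{a,b}\;x_1^\top\rho(ab)x_3 .$$

It vanishes with full data, and the feature is unstable when it exceeds $1$. Its typical size is $\sqrt{dM/n}$. Maximizing over features costs entropy $d$, and maximizing over $a$ costs $\log M$. The two costs add. The constant $\kappa_*$ marks the point where the worst token $a$ reaches the value $1$.

**How the logarithm is saved.** A fine net of $\mathcal M_\rho$ has entropy $d\log M$, so a union bound would only recover $d^2M\log M$. We instead run a leave-one-out argument on functions of the feature, in a Hölder-$\frac12$ norm. At scale $r$, Bennett's inequality gains a factor $\log(1/r)$, which pays for the net at that scale.

## 7 Related Works

**Group structure of features.** Morwani et al. (2024) obtain Fourier and irrep features from margin maximization. He et al. (2026a,b) and Marchetti et al. (2026) obtain them from training dynamics. Mohamadi et al. (2024) prove generalization bounds for whole networks on modular addition, which is a different question from the stability of one node.

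**Proof techniques.** Separating the flat directions is the classical Lyapunov–Schmidt reduction. The leave-one-out method follows Zhong and Boumal (2018), Ma et al. (2020) and Cai et al. (2019). A logarithmic gain in row concentration is used by Abbe et al. (2020). Our noise bound adapts the argument of Kahn and Szemerédi (Friedman et al., 1989).

**Critical random graphs.** Alt et al. (2021) analyze a spectral transition at logarithmic degree that is caused by atypical vertices. Theorem 4 has a similar cause in a nonlinear problem.

## 8 Conclusion, Limitations, and Future Work

Features of the Li₂ energy are stable from $dM(d+\log M)$ samples, with an optimal error rate. For modular addition the transition occurs at $\kappa_*M\log M$.

**Limitations.** We study the single-node energy with quadratic activation. We do not prove convergence from random initialization or bound the test error. For general irreps the lower bound concerns accuracy, and nonexistence is proved only in the settings of Theorems 3 and 4. In particular, Theorem 4(b) does not exclude maxima with unbounded entries.

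## Appendix A. Features with full data (Sec. 3)

**Notation.** The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We write $\|\cdot\|_2$ for the Euclidean norm, $\bar f$ for the mean of $f$, and $\mathsf Cf=f-\bar f$. Products of functions are pointwise. Let $(f*g)_h=\nu\sum_{ab=h}f_ag_b$ and $f^\dagger_a=f_{a^{-1}}$, so that

$$\langle f*g,k\rangle=\langle f,k*g^\dagger\rangle=\langle g,f^\dagger*k\rangle .$$

A *unit coefficient* is a function $\phi(a)=x^\top\pi(a)y$, where $\pi$ is any real irrep and $x,y$ are unit vectors. Let $\|f\|_{\rm op}=\sup_\phi\langle f,\phi\rangle$. This is the operator norm of convolution by $f$ on either side, so it is submultiplicative. By Cauchy–Schwarz,

$$\|f*g\|_\infty\le\|f\|\|g\|,\qquad \|fg\|_{\rm op}\le\|f\|\|g\|,\qquad \|f\|_{\rm op}\le\sqrt d\,\|f\| .\tag{1}$$

Put $\|f\|_{\rm b}=\max(\|f\|,\|f\|_\infty)$ and $\|f\|_{\rm s}=\max(\|f\|_{\rm b},\|f\|_{\rm op})$. If $d^2\le M$, then $\|f\|_{\rm s}\le\|f\|_2$. For tuples, we combine Hilbert norms in the Hilbert sense and other norms by the maximum.

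A symmetric matrix commuting with $\rho$ is scalar, so $\nu\sum_a\rho(a)yy^\top\rho(a)^\top=\|y\|_2^2I$. Hence $\|\phi_{x,y}\|=\|x\|_2\|y\|_2$, and $\phi_{x,y}*\phi_{y,x'}=\phi_{x,x'}$ for unit $y$. Coefficients of inequivalent irreps are orthogonal, so $\|f\|_{\rm op}\le\|f\|$ on the span of the coefficients of $\rho$.

Write $\theta=(x_1,x_2,x_3)$, $\phi_{ij}=\phi_{x_i,x_j}$, and $(u_0,v_0,z_0)=(\phi_{12},\phi_{23},\phi_{13})$. Define the self-adjoint operators

$$J(f,g)=(z_0*g^\dagger,\ f^\dagger*z_0),$$

$$Q(f,g)=\big(f*\phi_{22}-\langle f,u_0\rangle u_0,\ \phi_{22}*g-\langle g,v_0\rangle v_0\big).$$

They depend only on $w_0$, because $z_0=u_0*v_0$ and $\phi_{22}=u_0^\dagger*u_0$. Let $\Pi$ be the orthogonal projection onto $\mathcal N=\mathcal S(w_0)\cap w_0^\perp$, and let $\Gamma=(I+J/2)\Pi$.

**Lemma 1 (Normal space).**

*(a) $J$ and $Q$ commute, $\Pi=(I-Q)(I-\frac12(J+J^2))$, and the eigenvalues of $J$ on $\mathcal N$ lie in $\{0,-1\}$. Hence $\Gamma$ is self-adjoint, $\|\Gamma\|\le1$ and $\Gamma(I-J)=\Pi$.*

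*(b) If $(f,g)\in\mathcal N$, then $f*v_0+u_0*g=0$.*

*(c) If $q\in\mathcal N$ and $\|q\|<1/4$, then $w_0$ is the unique point of $\mathcal M_\rho$ nearest to any positive multiple of $w_0+q$.*

*Proof.* (a) The map $f\mapsto f*\phi_{22}$ is the orthogonal projection onto $\{\phi_{x,x_2}:x\in\mathbb R^d\}$, and similarly on the left. So $Q$ projects onto the span of the derivatives of $w_0$ in $x_1$ and $x_3$.

The operator $J^2(f,g)=(\phi_{11}*f,\,g*\phi_{33})$ projects onto the pairs $(\phi_{x_1,y},\phi_{y',x_3})$, and $J$ swaps $y$ and $y'$. So $\frac12(J+J^2)$ projects onto the pairs with $y=y'$. These are spanned by $w_0$ and its derivatives in $x_2$.

Finally, $J$ commutes with $(f,g)\mapsto(f*\phi_{22},\phi_{22}*g)$ and swaps $(u_0,0)$ with $(0,v_0)$. So it commutes with $Q$, and (a) follows.

(b) Since $Q(f,g)=0$, we have $f*v_0=f*\phi_{22}*v_0=\langle f,u_0\rangle z_0$. Likewise $u_0*g=\langle g,v_0\rangle z_0$. The sum vanishes because $(f,g)\perp w_0$.

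(c) Taking adjoints in (b) gives $\Pi(\zeta*v_0^\dagger,u_0^\dagger*\zeta)=0$ for every $\zeta$. So for any $(u,v)=w_0+(f,g)$ and $k=z_0+\zeta$,

$$\Pi(k*v^\dagger,u^\dagger*k)=\Pi\big[J(f,g)+(\zeta*g^\dagger,f^\dagger*\zeta)\big].\tag{2}$$

Apply this to another feature $(u,v)=w_0+\Delta$, with $k=u*v$. The left side is $\Pi\Delta$, and $\|\zeta\|_{\rm op}\le\|\zeta\|\le2\|\Delta\|$. By (a), $\|\Pi\Delta\|\le2\|\Delta\|^2$. Hence $\langle w_0+q,\Delta\rangle\le(-\frac12+2\|q\|)\|\Delta\|^2<0$. ∎

*Proof of Proposition 1.* The energy $\mathcal E$ is proportional to $\|\mathsf Cu*\mathsf Cv\|^2$. Let $w$ be close to $\mathcal M_\rho$, and let $w_0$ be a nearest feature. Then $w$ is a positive multiple of $w_0+q$, with $q=(f,g)\in\mathcal N$ small. Lemma 1 gives $(u_0+f)*(v_0+g)=z_0+f*g$ and $2\langle z_0,f*g\rangle=\langle Jq,q\rangle\le0$. For $w\in\mathbb S$ it follows that

$$\frac{\mathcal E(w)}{\mathcal E(w_0)}\le\frac{1+d\|q\|^4/4}{(1+\|q\|^2/2)^2}.\tag{3}$$

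So features are local maxima.

Conversely, let $(u,v)$ be a local maximum. Its energy is positive, because a nonzero polynomial cannot vanish on an open set. Rescaling $u$ and $v$ shows that $\|u\|=\|v\|$.

Each of $u,v$ locally maximizes a quadratic form on a sphere, so it is a top eigenvector. In particular both have mean zero. With $A=u^\dagger*u$ and $B=v*v^\dagger$, this gives $u*B=\|B\|_{\rm op}u$ and $A*v=\|A\|_{\rm op}v$. Thus $P=A/\|A\|_{\rm op}=B/\|B\|_{\rm op}$ is a self-adjoint idempotent with $u*P=u$ and $P*v=v$.

Suppose that left translation on $\mathbb R^H*P$ is reducible. Then $P=P_1+P_2$ for nonzero orthogonal self-adjoint idempotents. Replace $(u,v)$ by $(u*S,S*v)$, where $S=s_1P_1+s_2P_2$. The squared norm is linear in $(s_1^2,s_2^2)$. The energy is proportional to $s_1^4\|P_1\|^2+s_2^4\|P_2\|^2$, which is strictly convex in these variables. This contradicts local maximality.

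So this representation $\rho$ is irreducible, and $u_a=\langle u,\rho(a)P\rangle$ and $v_b=\langle P,\rho(b)v^\dagger\rangle$. This is a multiple of a feature. ∎

## Appendix B. Concentration (Sec. 4)

Put

$$D=\frac nM,\qquad m=\frac Dd,\qquad \tau=\sqrt{\frac dm},\qquad L=d+\log\frac M\delta,\qquad \xi^\circ=\xi-p .$$

Then $p=m\nu$ and $\tau\le\varepsilon=\sqrt{L/m}$. Since $p\le1$, we have $d^2\le\varepsilon^2M$.

A *line* is a row, a column, or a label class $\{(a,b):ab=h\}$ of the table. Lines of different types meet in exactly one cell. Define

$$T(f,g,k)=\frac\nu m\sum_{a,b}\xi^\circ_{a,b}f_ag_bk_{ab}=\langle f,T_1(g,k)\rangle=\langle g,T_2(f,k)\rangle=\langle k,T_3(f,g)\rangle .$$

**Lemma 2 (Noise form).** *Let $D\ge c_0\log M$, and let $C$ depend on $c_0$. With probability at least $1-CM^{-2}e^{-D}$, there are at least $n/2$ samples, every line has at most $CD$ samples, and all $f,g,k$ satisfy*

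$$|T(f,g,k)|\le C\tau\|f\|\|g\|\|k\|_\infty,\tag{4}$$

*as well as the same bound with the sup norm on $f$ or on $g$ instead. If $\varepsilon\le1$, then outside a further event of probability $e^{-10L}$,*

$$|T(f,g,k)|\le Cd^{-1/10}\|f\|_{\rm b}\|g\|_{\rm b}\|k\|_{\rm b}.\tag{5}$$

*Proof.* The counts follow from Chernoff bounds. Let $Z$ be the supremum of $\sum\xi^\circ_{a,b}x_ay_bk_{ab}$ over Euclidean unit vectors $x,y$ and $k\in\{\pm1\}^H$. For (4) we need $Z\le C\sqrt D$.

We use the heavy-pair bound of the Kahn–Szemerédi argument (Feige and Ofek, 2005; Cook et al., 2018, Lemmas 6.4 and 6.6). It gives $C_0=C_0(c_0)$ such that, with probability at least $0.9$, all unit $x,y$ satisfy

$$\sum_{|x_ay_b|>C_0\sqrt D/M}\xi_{a,b}|x_ay_b|\le C_0\sqrt D .$$

The same sum with $p$ in place of $\xi_{a,b}$ is at most $\sqrt D/C_0$. Neither bound involves $k$.

For fixed $x,y,k$, Bernstein's inequality bounds the contribution of the remaining pairs by $C\sqrt D$, with failure probability $e^{-10M}$. A union bound over $k$ and over $\frac14$-nets for $x,y$ shows that $Z$ has median at most $C\sqrt D$.

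The function $Z$ is convex and $1$-Lipschitz in $\xi$. So it exceeds its median by $t$ with probability at most $2e^{-t^2/4}$ (Talagrand, 1995). Taking $t=C\sqrt D$ proves (4). The other two bounds have the same proof, since any two of $a,b,ab$ determine the cell.

For (5), normalize the three norms to $1$ and split each function at height $d^{-1/10}$. Terms containing a small part are covered by (4). The large parts have supports of size at most $s=Md^{-4/5}$, and by multilinearity we may assume that they take values in $\{0,\pm1\}$.

There are at most $e^{Cs\log(ed)}$ such triples, and $L\le m\le s$. Bernstein's inequality and a union bound give, for all of them,

$$|T|\le\frac{C\nu}m\Big(\sqrt{ps^3\log(ed)}+s\log(ed)\Big)=C\Big(d^{3/10}\sqrt{\tfrac{\log(ed)}m}+\tfrac{d^{1/5}\log(ed)}m\Big).$$

This is at most $Cd^{-1/10}$, because $m\ge d$. ∎

**Hölder norms.** Let $\varrho(\theta,\theta')=\frac12\max_i\|x_i-x_i'\|_2$. In this metric there are $r$-nets of size at most $(1+1/r)^{3d}$. For a family $Y(\theta)$ and a seminorm $\|\cdot\|_\bullet$, put

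$$[Y]_\bullet=\sup_\theta\|Y(\theta)\|_\bullet+\sup_{\theta\ne\theta'}\frac{\|Y(\theta)-Y(\theta')\|_\bullet}{\varrho(\theta,\theta')^{1/2}} .$$

By telescoping, every multilinear norm inequality also holds for the corresponding brackets.

**Lemma 3 (Line sums).** *Let $\varepsilon\le1$ and let $\ell$ be a line. Let $\Psi(\theta)\in\mathbb R^\ell$ be a deterministic family with $[\Psi]_\infty\le b$, $\|\Psi(\theta)\|\le b$ and $\|\Psi(\theta)-\Psi(\theta')\|\le b\varrho(\theta,\theta')$. Then $Z(\theta)=m^{-1}\sum_{e\in\ell}\xi^\circ_e\Psi_e(\theta)$ satisfies $[Z]\le Cb\varepsilon$ with probability at least $1-e^{-10L}$.*

*Proof.* Take $b=1$. Bennett's inequality gives the tail bound $2\exp(-\frac t{2B}\log(1+tB/V))$ for independent centered summands bounded by $B$, of total variance at most $V$.

If $\varrho(\theta,\theta')\le r\le1$, the increment of $Z$ has $B=\sqrt r/m$ and $V=r^2/m$. For $t=C_1\varepsilon\sqrt r$ with $C_1\ge1$, the exponent is at least

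$$\tfrac12C_1m\varepsilon\log(1+\varepsilon/r)\ge\tfrac12C_1L\log(1+1/r),$$

by concavity of the logarithm. The case $r=1$ also bounds $Z$ at one point.

Take nets at the scales $2^{-j}$. The nets $j$ and $j+1$ contain at most $e^{Cd(j+1)}$ pairs, and $d\le L$. So for large $C_1$, with the stated probability, every such pair at distance at most $3\cdot2^{-j}$ has increment at most $C\varepsilon2^{-j/2}$, for all $j$. Summing along chains of nearest net points proves the claim. ∎

The next lemma controls the effect of the square terms $u_a^2,v_b^2$ on irreps of smaller dimension. Let $R_a$ be the regular representation and $X_f=M^{-1}\sum_af_aR_a$. Let $\|f\|_A$ be the nuclear norm of $X_f$. Then

$$f_a=\operatorname{tr}(R_a^\top X_f),\qquad \|X_f\|_F^2=\|f\|^2/d,\qquad X_{f*g}=dX_fX_g .$$

Hence $\|f\|_\infty\le\|f\|_A$ and $\|f*g\|_A\le\|f\|\|g\|$. In particular $J$, $Q$ and $\Gamma-I$ are bounded from $\|\cdot\|$ to $\|\cdot\|_A$. Define

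$$\|f\|_\omega^2=\varepsilon^{-1}\sup_\phi\big\langle f^2,\ |T_1(1,\phi)|+|T_2(1,\phi)|\big\rangle,$$

where $\phi$ ranges over unit coefficients. By Cauchy–Schwarz,

$$\|T_3(fg,1)\|_{\rm op},\ \|T_3(1,fg)\|_{\rm op}\le\varepsilon\|f\|_\omega\|g\|_\omega .\tag{6}$$

**Lemma 4 (Square terms).** *Let $\varepsilon\le1$. On the event (4), outside an event of probability $e^{-10L}$, every $f$ satisfies*

$$\|f\|_\omega\le C\min\big(\|f\|_A+\|f\|,\ \ \|f\|_\infty+d^{1/20}\|f\|\big).$$

*Proof.* We treat $T_1$; the proof for $T_2$ is the same. Let

$$\mathcal F_1=\{\|f\|_\infty\le1,\ \|f\|^2\le d^{-1/10}\},\qquad \mathcal F_2=\{\|f\|_A\le1,\ d^{-1/10}\le\|f\|^2\le1\}.$$

It suffices to bound $W_\phi=\sup_{f\in\mathcal F_1\cup\mathcal F_2}\langle f^2,|T_1(1,\phi)|\rangle$ by $C\varepsilon$ for all $\phi$.

If $\phi$ comes from an irrep of dimension at least $d$, then $\|\phi\|\le1$ and (4) gives $W_\phi\le C\tau$. For the other irreps, we use that $W_\phi$ is a seminorm in $\phi$. Up to a factor $2$, taking $\frac14$-nets reduces the problem to at most $M9^{2d}$ fixed coefficients.

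Fix one of them, and put $\omega_a=|T_1(1,\phi)_a|/\tau$. These variables are independent, with $\mathbb E\omega_a\le1$. Bernstein's inequality gives $\Pr(\omega_a>t)\le2e^{-ct}$. On $\mathcal F_1$, Hölder's inequality gives

$$\langle f^2,\omega\rangle\le\|f\|^{20/11}\Big(\nu\sum_a\omega_a^{11}\Big)^{1/11}\le\Big(\frac1M\sum_a\omega_a^{11}\Big)^{1/11},$$

and the right side has bounded expectation.

For $\mathcal F_2$, let $r=2d^{11/10}$ and $\mathcal U=\{X:\|X\|_F\le1,\ \|X\|_*\le\sqrt r\|X\|_F\}$. Liu (2011, Lemma 3.1) shows that $M$ matrices $V_a$ of size $M\times M$, with independent random signs $s_a$, satisfy

$$\mathbb E\sup_{\mathcal U}\Big|\sum_as_a|\operatorname{tr}V_a^*X|^2\Big|\le C\sqrt r\,\log^3\!M\,\max_a\|V_a\|\,\Big(\sup_{\mathcal U}\sum_a|\operatorname{tr}V_a^*X|^2\Big)^{1/2}.$$

Take $V_a=\sqrt{\omega_a}R_a$, and let $W$ be the supremum on the right. Bessel's inequality gives $\sum_a|\operatorname{tr}R_a^\top X|^2\le M$ on $\mathcal U$. By symmetrization,

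$$\mathbb EW\le M+C\sqrt r\log^{7/2}\!M\,(\mathbb EW)^{1/2}.$$

Since $r\le2M^{11/20}$, this yields $\mathbb EW\le CM$. For $f\in\mathcal F_2$ we have $\sqrt dX_f\in\mathcal U$, so $\langle f^2,\omega\rangle\le W/M$. Altogether $\mathbb EW_\phi\le C\tau$.

Finally, $W_\phi$ is the supremum of $\frac\nu m\sum\xi^\circ_{a,b}s_af_a^2\phi(ab)$ over $f$ and signs $s$. The summands are bounded by $B=\nu/m$, and each sum has variance at most $V=\nu d/m\le1/m$. Talagrand's inequality for empirical processes (Klein and Rio, 2005) gives $W_\phi\le2\mathbb EW_\phi+C(\sqrt{Vt}+Bt)$ with probability at least $1-e^{-t}$. Take $t=CL$ and apply a union bound. ∎

## Appendix C. The scaling law (Sec. 4)

### C.1 The equations

Let

$$z(w)_h=\frac1{2m}\sum_{ab=h}\xi_{a,b}\big[(u_a+v_b)^2-\mu(w)\big].$$

Then $E=\frac12\|z\|^2$ is a constant multiple of $\hat{\mathcal E}$. Let $\tilde z$ be $z$ minus the mean of $z_{ab}$ over the training set. Put $\mathcal R=E/\|w\|^4$ and $\lambda=2\|z\|^2/\|w\|^2$. Gradients refer to $\langle\cdot,\cdot\rangle$.

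The derivative of $\mathcal R$ in a direction $\Delta$ is $\|w\|^{-4}\langle\nabla E-\lambda w,\Delta\rangle$. When it vanishes, the second derivative is $\|w\|^{-4}$ times

$$\nabla^2E[\Delta,\Delta]-\lambda\|\Delta\|^2-2\lambda\langle w,\Delta\rangle^2/\|w\|^2 .\tag{7}$$

Define the *fields* $F=(\alpha,\beta,\gamma)$ by

$$\begin{aligned}\alpha&=(T_1(1,\tilde z),T_2(1,\tilde z)),\qquad \beta=(T_1(v,\tilde z),T_2(u,\tilde z)),\\ \gamma&=T_3(u,v)+\tfrac12T_3(u^2-\mu,1)+\tfrac12T_3(1,v^2).\end{aligned}\tag{8}$$

Each entry of $F$ is a sum along one line. Substituting $\xi=m\nu+\xi^\circ$ gives

$$z=u*v+\gamma+\tfrac12(\|w\|^2-d\mu),\qquad \frac1m\sum_b\xi_{a,b}\tilde z_{ab}=\alpha_a+\langle\tilde z,1\rangle .$$

The two centering constants are characterized by $\bar z=0$ and $\sum\xi_{a,b}\tilde z_{ab}=0$. For $w=w_0+q$ with $q=(f,g)\in\mathcal N$, these conditions read

$$z=z_0+\mathsf C(f*g+\gamma),\qquad \tilde z=z-\bar\alpha/d,\qquad d\mu=\|w\|^2+2\,\overline{f*g+\gamma}.\tag{9}$$

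Differentiation gives $(\nabla_uE)_a=m^{-1}\sum_b\xi_{a,b}(u_a+v_b)\tilde z_{ab}$, and similarly for $v$. That is,

$$\nabla E=(\tilde z*v^\dagger,\ u^\dagger*\tilde z)+(\alpha-\bar\alpha)w+\beta .\tag{10}$$

With $\zeta=\tilde z-z_0$, identity (2) turns this into

$$\Pi(\nabla E-\lambda w)=\Pi G-(I-J)q,\qquad G=(\zeta*g^\dagger,f^\dagger*\zeta)+(\alpha-\bar\alpha)w+\beta-(\lambda-1)q .\tag{11}$$

Let $z(w,w')$ and $\mu(w,w')$ be the symmetric bilinear forms associated with $z$ and $\mu$. Then

$$2z(w,w')=\mathsf C\big[u*v'+u'*v+T_3(u,v')+T_3(u',v)+T_3(uu'-\mu(w,w'),1)+T_3(1,vv')\big].\tag{12}$$

The counts in Lemma 2 give $|\mu(w,w')|\le C\|w\|\|w'\|/d$. For $\Delta=(f',g')$,

$$\begin{aligned}\nabla^2E[\Delta,\Delta]&=4\|z(w,\Delta)\|^2+2\langle z,z(\Delta,\Delta)\rangle\\&=4\|z(w,\Delta)\|^2+\langle\alpha-\bar\alpha,\Delta^2\rangle+2\langle f'*g',\tilde z\rangle+2T(f',g',\tilde z).\end{aligned}\tag{13}$$

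### C.2 A fixed point

For an arbitrary state $Y=(q,F)$, put $w=w_0+q$ and take (9) as the definition of $z,\tilde z,\mu$. This also defines $\lambda$ and $G$. Let $\Phi=(\Phi_q,\Phi_F)$, where $\Phi_q(Y)=\Gamma G$ and $\Phi_F(Y)$ is the right side of (8).

At a fixed point we have $q\in\mathcal N$, and both centering conditions hold. By (11), $w$ is then a critical point of $\mathcal R$ on $\mathcal S(w_0)$.

Let $F^*=\Phi_F(0)$. For a line $\ell$, let $\Phi^\ell$ be the map $\Phi$ with $\xi^\circ$ set to zero on $\ell$. We give states the norms $\|Y\|_\bullet=\|q\|_\bullet+K_0\|F\|_\bullet$. In $\|F\|_{\rm s}$, the component $\alpha$ is measured only by $\|\alpha\|_{\rm b}$.

**Lemma 5 (Deterministic bounds).** *There are absolute constants $K_0,r_0$ such that, if (4) holds and $\tau$ is small enough, then $\Phi$ and every $\Phi^\ell$ have the following properties on $\{\|Y\|_{\rm s}\le r\}$, for $r\le r_0$.*

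*(a) As operators for $\|\cdot\|$, the derivative $\partial_Y\Phi$ has norm at most $\frac12$, and $\partial_Y\Phi_F$ has norm at most $C\tau$.*

*(b) For fixed $Y$, the map $\theta\mapsto\Phi(Y)$ is $C(r+\tau)$-Lipschitz into $\|\cdot\|$.*

*(c) The operator $\partial_Y\Phi$ is $C$-Lipschitz in $(\theta,Y)$, for the distance $\varrho+\|\cdot\|_{\rm s}$.*

*(d) $\|\Phi_q(Y)\|_{\rm s}\le C\|F\|_{\rm s}+\frac12\|q\|_{\rm s}$ and $\|\Phi_F(Y)\|\le C\tau$. The same bounds hold with brackets if $[Y]_{\rm s}\le r$.*

*Proof.* Call a multilinear map *tame* if its $\|\cdot\|$ norm is at most $C$ times the $\|\cdot\|$ norm of any one argument times the $\|\cdot\|_{\rm s}$ norms of the others. By (1), the following maps are tame and bounded for $\|\cdot\|_{\rm s}$:

- convolution and pointwise product;
- multiplication by an inner product;
- $f\mapsto f^\dagger$, $f\mapsto\mathsf Cf$ and $f\mapsto\bar f/d$.

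Their compositions have the same properties. The pointwise product and the map $f\mapsto\bar f/d$ need only $\|\cdot\|_{\rm b}$ norms of their arguments. Apart from centering, $\alpha$ enters only through these two maps.

By (4), each $T_i$ is tame with constant $C\tau$. This includes the maps with one argument fixed at $1$, since we can place the sup norm on that argument. Deleting a line multiplies one argument of $T$ by an indicator, so (4) persists for $\Phi^\ell$.

The map $\Phi$ is a fixed finite combination of these operations and the scalar $\lambda$, and each $T_i$ is applied last. Its inputs are $Y$, the constant function $1/d$, and the $\phi_{ij}$. The $\phi_{ij}$ are bounded and Lipschitz in $\theta$ for $\|\cdot\|_{\rm s}$. The scalar $\lambda$ is a quotient of two such expressions, with denominator in $[1,3]$.

Both $\zeta$ and $\lambda-1$ vanish at $Y=0$. So every term of $G$ either is linear in $F$ or has order at least two in $Y$. The product rule now gives (b), (c) and (d), together with

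$$\|\partial_Y\Phi_q[\dot Y]\|\le C\|\dot F\|+Cr\|\dot q\|,\qquad \|\partial_Y\Phi_F[\dot Y]\|\le C\tau(\|\dot q\|+\|\dot F\|).$$

Choose $K_0$ large, and then $r_0$ and $\tau$ small, to obtain (a). ∎

**Lemma 6 (Uniform entrywise control).** *If $\varepsilon\le\varepsilon_0$, then with probability at least $1-\delta$ the bounds of Lemma 2 hold, and $\Phi$ has fixed points $Y(\theta)$, continuous in $\theta$, with*

$$\|Y\|_{\rm s}\le C\varepsilon,\qquad \|F-F^*\|_{\rm b}\le C\varepsilon^2 .$$

*Proof.* Let $Y_j$ and $Y_j^\ell$ be the iterates of $\Phi$ and $\Phi^\ell$ started at $0$, with $\lambda=0$ whenever $w=0$. Let $k_0=\lceil2\log_2M\rceil$. The family $Y^\ell_j(\cdot)$ is independent of the cells on $\ell$.

Condition on the other cells. For $j\le k_0$, apply Lemma 3 to the entries at $\ell$ of $\Phi_F(Y_j^\ell)$ and of $\Phi_F(Y_j^\ell)-F^*$, each time with the least admissible $b$. There are $O(M\log M)$ applications. They all succeed, together with Lemmas 2 and 4, with probability at least $1-\delta$. The rest of the proof is deterministic.

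Let $k<k_0$, and suppose that $[Y_j]_{\rm s},[Y_j^\ell]_{\rm s}\le r_0$ for all $j\le k$ and all $\ell$. We show that these brackets are at most $C\varepsilon$ for all $j\le k+1$, with $C$ independent of $k$. For small $\varepsilon_0$ this closes an induction.

**Step 1: the effect of one line.** By Lemma 5(a,b), $Y_j^\ell$ is $C$-Lipschitz in $\theta$ into $\|\cdot\|$ for $j\le k$. Let $e_j=\Phi(Y_j^\ell)-\Phi^\ell(Y_j^\ell)$. Its entries at $\ell$ are line sums whose summands are

$$\tilde z_{ab},\qquad v_b\tilde z_{ab},\qquad u_a\tilde z_{ab},\qquad\text{or}\qquad\tfrac12\big((u_a+v_b)^2-\mu\big).$$

These satisfy the hypothesis of Lemma 3 with $b\le C$. Every other entry of $e_j$ involves at most one cell of $\ell$, and $\sum_{e\in\ell}(\xi^\circ_e)^2\le CD$. Therefore $[e_j]_2\le C\varepsilon+C\sqrt D/m\le C\varepsilon$.

**Step 2: sup norms.** Put $\Delta_j=Y_j-Y_j^\ell$. Then $\Delta_{j+1}=A_j\Delta_j+e_j$, where $A_j(\theta)$ is the average of $\partial_Y\Phi$ over the segment from $Y_j^\ell$ to $Y_j$.

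By Lemma 5(a,c), $A_j$ has norm at most $\frac12$ and Hölder constant at most $C$. The recursion first gives $\sup_\theta\|\Delta_j\|_2\le C\varepsilon$. The Hölder constant of $\Delta_{j+1}$ is then at most half that of $\Delta_j$, plus $C\varepsilon$. Hence

$$[Y_j-Y_j^\ell]_2\le C\varepsilon\qquad(j\le k+1).\tag{14}$$

The fields of $Y_j^\ell$ vanish at $\ell$. Since $\ell$ is arbitrary, $[F_j]_\infty\le C\varepsilon$.

**Step 3: the seminorm $\|\cdot\|_\omega$.** Let $j\le k$. Let $y$ be one half of $\beta_j(\theta)$, or of a Hölder difference quotient of $\beta_j$. Then $\|y\|_{\rm b}\le C$, and $y$ is a sum of at most two terms $T_i(g,g')$ with $\|g\|_{\rm b}\|g'\|_{\rm b}\le C$.

Pairing with $y$ and using (5) gives $\|y\|^2\le Cd^{-1/10}$. By Lemma 4, $[\beta_j]_\omega\le C$.

The $\|\cdot\|_A$ bound of Lemma 4 controls $w_0$, the convolutions in $G$, and $(\Gamma-I)G$. The remaining terms of $q_{j+1}=\Gamma G$ are $(\alpha-\bar\alpha)w$ and $(\lambda-1)q$. Their multipliers have $[\cdot]_\infty\le Cr_0$. Therefore

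$$[q_{j+1}]_\omega\le C+Cr_0[q_j]_\omega .$$

With $r_0$ small, $[w_0+q_j]_\omega\le C$ for all $j\le k$.

**Step 4: closing the induction.** Apply (4) with the sup norm on a unit coefficient. This gives $\|T_i(g,g')\|_{\rm op}\le C\tau\|g\|\|g'\|$. It bounds $\beta_{j+1}$, $T_3(u,v)$ and $T_3(\mu,1)$ by $C\tau$ in $[\cdot]_{\rm op}$; for the last term we use $[d\mu]\le C$ and $\|1\|^2=d$.

Step 3 and (6) bound the square terms of $\gamma_{j+1}$ by $C\varepsilon$. With Step 2 and Lemma 5(d), we obtain $[F_j]_{\rm s}\le C\varepsilon$ for $j\le k+1$, and then $[q_j]_{\rm s}\le C\varepsilon$. By (14) and $\|\cdot\|_{\rm s}\le\|\cdot\|_2$, the same bound holds for $Y_j^\ell$.

**Step 5: the limit.** While the iterates stay in the ball of radius $r_0$, Lemma 5(a) gives

$$\|Y_{j+1}-Y_j\|_{\rm s}\le\sqrt M\,\|Y_{j+1}-Y_j\|\le C\varepsilon\sqrt M\,2^{-j}.$$

So they stay in the ball after step $k_0$. They converge uniformly in $\theta$ to a fixed point $Y$, with $\|Y-Y_{k_0}\|_{\rm s}\le C\varepsilon M^{-3/2}\le C\varepsilon^2$.

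Lemma 5(a) also gives $\|F-F^*\|\le C\varepsilon^2$. For the sup norm, take $j=k_0-1$ and write

$$F_{k_0}-F^*=[\Phi_F(Y_j)-\Phi_F(Y_j^\ell)]+[\Phi_F(Y_j^\ell)-F^*].$$

The first term has Euclidean norm at most $C\tau\varepsilon$, by (14). Lemma 5(a,b), now with $r=C\varepsilon$, shows that $Y_j^\ell$ is $C\varepsilon$-Lipschitz. So Lemma 3 applies to the entries of the second term at $\ell$ with $b\le C\varepsilon$, and these entries are $O(\varepsilon^2)$. ∎

### C.3 Proof of Theorem 1

Let $w=w_0+q$ be given by Lemma 6, and let $\hat w$ be its rescaling to $\mathbb S$. The scale factor is $1+O(\varepsilon^2)$, so the error bound holds.

**It is a transversal maximum.** Let $\Delta\in\mathcal N$. By (12), (4) and Lemma 1(b), $\|z(w,\Delta)\|\le C\varepsilon\|\Delta\|$. Also $\|\alpha\|_\infty$ and $\|\tilde z-z_0\|_{\rm op}$ are at most $C\varepsilon$. So (13) gives

$$\nabla^2E[\Delta,\Delta]\le\langle J\Delta,\Delta\rangle+C\varepsilon\|\Delta\|^2\le C\varepsilon\|\Delta\|^2 .$$

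Since $\lambda=1+O(\varepsilon)$, expression (7) is at most $-\frac\lambda2\|\Delta\|^2$. Thus $\hat w$ is a strict transversal maximum.

By homogeneity, the Hessian of $\mathcal R$ on $\mathcal S(w_0)=\mathbb Rw\oplus\mathcal N$ annihilates $w$. So the same bound on (7) holds for every $\Delta\in\mathcal S(w_0)$ orthogonal to $w$.

**Uniqueness.** Let $w'$ be another transversal maximum within distance $1/2$ of $w_0$. Rescale $w$ and $w'$ to norm one. Then $t=\langle w,w'\rangle\in[0.9,1)$.

Let $\Lambda$ be the symmetric $4$-linear form of $E$. Put $e=E(w)>0$, $e'=E(w')$ and $s=\Lambda(w,w,w',w')$. The first-order conditions give $\Lambda(w,w,w,w')=et$ and $\Lambda(w,w',w',w')=e't$. The second-order bounds at $w$ and $w'$ give

$$3(s-et^2)\le\tfrac12e(1-t^2),\qquad 3(s-e't^2)\le e'(1-t^2).$$

From $0\le E(w'-tw)=e'(1-4t^2)+6t^2s-3t^4e$ we get $e'\le3e/(4t^2-1)\le2e$. But then

$$E(w-w')=(e+e')(1-4t)+6s\le2(e+e')(1-t)^2-\tfrac12e(1-t^2)<0,$$

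which is impossible. This proves (a).

**A local maximum on the whole sphere.** By compactness, some $\hat\theta$ maximizes $\mathcal R(\hat w(\theta))$. Suppose that points $w_j\to\hat w(\hat\theta)$ have strictly larger values of $\mathcal R$.

Let $w_0(\theta_j)$ be a feature nearest to $w_j$. By Lemma 1(c), after passing to a subsequence, $\theta_j$ converges to a parameter with the same feature as $\hat\theta$. Write $w_j$ as a positive multiple of $w_0(\theta_j)+q_j$, with $q_j$ normal. Then $q_j-q(\theta_j)\to0$.

By continuity of the Hessian, for large $j$ the function $\mathcal R$ is concave on the segment from $w_0(\theta_j)+q(\theta_j)$ to $w_0(\theta_j)+q_j$. Its derivative vanishes at the first endpoint. Hence $\mathcal R(w_j)\le\mathcal R(\hat w(\theta_j))\le\mathcal R(\hat w(\hat\theta))$, a contradiction. ∎

### C.4 Proof of Theorem 2

Let $G^*=(\alpha^*-\bar\alpha^*)w_0+\beta^*$. Lemma 6 gives $\|q-\Gamma G^*\|_\infty\le C\varepsilon^2$.

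**The nonlocal terms are small.** Each entry of $(\Gamma-I)G^*$ equals $\langle G^*,k\rangle$ for a deterministic $k$ with $\|k\|_{\rm b}\le C$. Indeed, $J$ and $Q$ map $\nu^{-1}$ times a coordinate vector to bounded combinations of unit coefficients of $\rho$.

These entries, and also $\bar\alpha^*$, therefore have the form $\frac\nu m\sum_e\xi_e^\circ c_e(\theta)$. Here $|c_e|\le C$, $\sum_ec_e^2\le C\nu^{-2}$, and each $c_e$ is $C$-Lipschitz.

Apply Bernstein's inequality on an $M^{-3}$-net. With probability at least $1-1/M$, all these quantities are at most $C\tau\sqrt{\nu\log M}+C/M$, uniformly in $\theta$. This is $O(\varepsilon^{7/5})$, since $\nu\le M^{-1/2}$ and $M\ge\varepsilon^{-2}$. So for all $\theta$ and all rows $a$,

$$\hat u_a-u_0(a)=\alpha_a^*u_0(a)+\beta_a^*+O(\varepsilon^{7/5}).$$

**Choice of the feature.** We have $\alpha^*_a=x_1^\top\rho(a)S_ax_3$, where $S_a=m^{-1}\sum_b\xi^\circ_{a,b}\rho(b)$. Choose $x_1,x_3$ so that $\alpha_a^*$ equals the spectral norm $\|S_a\|$. Take $x_2=\rho(a)^\top x_1$, so that $u_0(a)=1$.

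Replacing $x_3$ by $-x_3$ flips the sign of $\alpha_a^*$ and fixes $\beta_a^*$. One of these two features therefore has error at least $\|S_a\|-C\varepsilon^{7/5}$.

**Some row has $\|S_a\|\ge c\varepsilon$.** The rows are independent, so it suffices to show that each has this property with probability at least $M^{-1/2}$.

Fix a unit vector $x$. Then $\mathbb E\|S_ax\|_2^2=(1-p)\tau^2$ and $\mathbb E\|S_ax\|_2^4\le4\tau^4$. By Paley–Zygmund, $\|S_a\|\ge c\tau$ with constant probability. This settles the case $d\ge\log M$.

Otherwise consider $x^\top S_ax$. It has variance at least $1/(2m)$, and its summands are bounded by $1/m$. Since $m\ge\varepsilon_0^{-2}\log M$, we can split it into $j=\lceil c_1\log M\rceil$ independent blocks, each of variance $V\ge1/(8mj)$ and fourth moment at most $4V^2$.

Each block is centered, so it exceeds $c\sqrt V$ with probability at least $c$. For small $c_1$, all blocks do so with probability at least $M^{-1/2}$. In that event $\|S_a\|\ge c\sqrt{j/m}\ge c'\varepsilon$. Decreasing $\varepsilon_0$ if necessary completes the proof. ∎

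### C.5 Proof of Theorem 3

Let $\eta=c^{1/4}$, where $c$ is the constant in the statement. The hypotheses give $\tau^{-1}\le\eta$, $d^{-1/2}\le\eta$ and $p\le\frac12$. We work on the event (4). By (12),

$$\|z(w,w')\|\le C\tau\|w\|\|w'\|_{\rm s}.\tag{15}$$

For signs $s\in\{\pm1\}^H$, let $U=(u_0,0)$, $V=(su_0,0)$ and $\Delta=\Pi V$. The support assumption gives $\nu\sum|u_0|\le\sqrt2$ and $\nu\sum u_0^4\ge\frac12$. In particular $U$, $V$ and $\Delta$ have bounded $\|\cdot\|_{\rm s}$ norms.

Since $\mathcal N$ has codimension at most $3d$, the average of $\|V-\Delta\|^2$ over $s$ is at most $3d\nu\le3c$. Fix $s$ with $\|V-\Delta\|\le C\eta$, independently of the data.

Both $\|T_3(u_0,v_0)\|^2$ and $\|T_3(su_0,v_0)\|^2$ have expectation at most $1/m=\tau^2/d$. The entries of $T_3(su_0^2,1)$ are independent and centered. They have variance in $[1/(4m),1/m]$ and fourth moment at most $3m^{-2}+m^{-3}\le4dm^{-2}$.

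By Markov's and Chebyshev's inequalities, with probability at least $0.95$ the first two norms are $O(\eta\tau)$ and $\|\mathsf CT_3(su_0^2,1)\|\ge\tau/3$. Then (12) gives

$$\|z(w_0,U)-z(U,U)\|\le C\eta\tau,\qquad \|z(w_0,V)\|\ge\tau/7 .\tag{16}$$

Suppose there is a transversal maximum within distance $c$ of $w_0$. Rescale it to $w=w_0+q$ with $q\in\mathcal N$ and $\|q\|\le\eta$. Since $U\in\mathcal S(w_0)$, the first-order condition gives

$$\lambda\langle w,U\rangle=2\langle z,z(w,U)\rangle .$$

With (15), this implies $\|z\|\le C\tau$. With (16), it then implies $\lambda=2\langle z,z(U,U)\rangle+O(\eta\tau^2)$.

Now $z(U,U)=z(V,V)$, so (15) yields $\lambda=2\langle z,z(\Delta,\Delta)\rangle+O(\eta\tau^2)$. Expression (7) is nonpositive in the direction $\Delta$. By (13), it follows that $\|z(w,\Delta)\|^2\le C\eta\tau^2$.

On the other hand, (15) and (16) give $\|z(w,\Delta)\|\ge\tau/7-C\eta\tau$. This is a contradiction for small $c$. ∎

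## Appendix D. The phase transition (Sec. 5)

Here $d=2$, $m=\frac\kappa2\log M$ and $\tau\to0$. Constants may depend on $\kappa$ and $K$, and all $o(1)$ terms are uniform in $\theta$. Fix a frequency, and work on the event of Lemma 2 that gives the counts and (4). Let $r_2\ll r_1\ll1$ be absolute constants. The radius in Theorem 4 is $r=r_1/2$.

Call $w=w_0+q$ *admissible* if $q\in\mathcal N$, $\|q\|\le r_1$, $\|w\|_\infty\le2K$ and

$$\nabla E(w)=\lambda^\sharp w+\varpi$$

for some scalar $\lambda^\sharp$ and vector $\varpi$, where one of the following holds:

- $\varpi=0$;
- $\|q\|\le\tau^{1/3}$, and $\varpi$ is supported on $\{|w|\ge3\}$ and has the sign of $w$.

**Lemma 7 (Fields of bounded critical points).** *With probability $1-O(M^{-2})$, every admissible $w$ has $\|q\|=o(1)$ and $\lambda,\lambda^\sharp=1+o(1)$, and its fields satisfy $\|F\|=o(1)$ and $\|F-F^*\|_\infty=o(1)$.*

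*Proof.* For a vector $\psi$ indexed by the $3M$ lines, define

$$(A\psi)_\ell=\frac1m\sum_{e\in\ell}\xi_e\sum_{\ell'\ni e,\ \ell'\ne\ell}\psi_{\ell'} .$$

The matrix $A$ is symmetric, with row sums at most $C$. Its expectation has entries at most $2/M$. By (4), $A^\circ=A-\mathbb EA$ has spectral norm at most $C\tau$.

Each coordinate of a state belongs to one line. Let $\mathsf d(Y,Y')_\ell$ be the sum of the absolute differences of the coordinates that belong to $\ell$. For states with bounded entries, (8) and (9) give, entrywise,

$$|\Phi_F(Y)-\Phi_F(Y')|\le CA\,\mathsf d(Y,Y')+C\|Y-Y'\| .\tag{17}$$

We use the following observation twice.

(∗) *Let $\chi\ge0$ be independent of the cells on $\ell$. Outside an event of probability $M^{-\omega(1)}$, if $\chi\le C$ and $\|\chi\|=o(1)$, then $(A\psi)_\ell=o(1)$ whenever $0\le\psi\le\chi+y+o(1)$ with $\|y\|_2\le C$.*

Indeed, $(A\chi)_\ell$ has conditional mean $o(1)$. By Chernoff's bound, it exceeds a fixed $t>0$ with probability at most $o(1)^{tm/C}=M^{-\omega(1)}$. Also $|(Ay)_\ell|\le C/\sqrt m$ by Cauchy–Schwarz.

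**Step 1: a reference solution.** Modify $\Phi$ by clipping the entries of $\Phi_F$ to $[-r_2,r_2]$. Since $d=2$, we have $\|f\|_{\rm s}\le2\|f\|_\infty$. By Lemma 5, the clipped map is a contraction of $\{\|q\|_{\rm s}\le r_1,\ \|F\|_\infty\le r_2\}$ into itself.

Its fixed point $Y'=(q',F')$ has $\|Y'\|\le C\tau$ and is $C$-Lipschitz in $\theta$. Let $Y^\ell$ be the fixed point of the clipped map $\Phi^\ell$, and set it to $0$ if that map is not such a contraction. The two clipped maps differ by at most $C$ in $\|\cdot\|_2$, so $\|Y'-Y^\ell\|_2\le C$.

Apply (∗) with $\chi=\mathsf d(Y^\ell,0)$, for all $\ell$ and all points of an $M^{-1}$-net. With (17), this gives

$$\|\Phi_F(Y')-F^*\|_\infty=o(1).\tag{18}$$

**Step 2: clipping is rare.** Let $B^\ell$ be the set of lines at which some entry of $\Phi^\ell_F(0)$ exceeds $r_2/2$ in absolute value, for some $\theta$. These entries are polynomials in $\theta$ of bounded degree. Their coefficients are line sums with bounded summands.

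By Bernstein's inequality, each line lies in $B^\ell$ with probability at most $CM^{-c}$. Lines of one type are independent. So, after decreasing $c$, we have $|B^\ell|\le M^{1-c}$ for all $\ell$ with probability $1-M^{-\omega(1)}$.

One cell changes a field by $O(1/m)$. By (18), for every $\ell$, clipping affects $Y'$ only on $B^\ell\cup\{\ell\}$.

**Step 3: comparison.** Let $w$ be admissible, with fields $F$, and put $Y=(q,F)$. Then $F=\Phi_F(Y)$, $\|F\|_\infty\le C$ and $\|F\|\le C\tau$. Let $\Delta=q-q'$.

The entries of $\nabla E$ are bounded, and some entry of $|w|$ lies in $[\frac12,3)$. So $\lambda^\sharp$ and $\varpi$ are bounded. On the support of $\varpi$ we have $|\Delta|\ge1$, and $\Delta$ has the sign of $\varpi$. Hence

$$\varpi\Delta\ge0,\qquad \|\varpi\|\le C\|\Delta\|,\qquad |\lambda-\lambda^\sharp|=\frac{\langle\varpi,w\rangle}{\|w\|^2}\le C\|\Delta\|^2 .$$

Equation (11) gives

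$$(I-J)\Delta=\Pi\big[G-G'-\varpi+(\lambda-\lambda^\sharp)q\big].\tag{19}$$

In $G-G'$, split the differences of products as

$$\big[(\alpha-\bar\alpha)-(\alpha'-\bar\alpha')\big]w+(\alpha'-\bar\alpha')\Delta\qquad\text{and}\qquad(\lambda-\lambda')q+(\lambda'-1)\Delta .$$

Bound the convolutions by (1). For small $r_1$, this gives

$$\|G-G'\|\le\tfrac14\|\Delta\|+C\|F-F'\|,$$

$$|G-G'|\le\tfrac14|\Delta|+C|F-F'|+C\|Y-Y'\|,$$

where the second bound holds line by line.

Pair (19) with $\Delta$. The term $\varpi$ has a favorable sign, and the last term is zero or $o(\|\Delta\|^2)$. Thus $\|\Delta\|\le C\|F-F'\|$. By (4) and Step 2, $\|F-F'\|\le C\tau\|Y-Y'\|+CM^{-c}$. Therefore

$$\|Y-Y'\|\le CM^{-c}.$$

This proves every claim except the entrywise one.

Now apply $\Gamma$ to (19). This gives $\Delta+\varpi=G-G'+O(M^{-c})$ entrywise. Since $|\Delta|\le|\Delta+\varpi|$, we get $|\Delta|\le C|F-F'|+CM^{-c}$. By (17), the bounded vector $\psi=\mathsf d(Y,Y')$ satisfies, for every $\ell$,

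$$\psi\le CA\psi+C1_{B^\ell\cup\{\ell\}}+CM^{-c}.$$

**Step 4: clipped lines have little influence.** Fix $\ell$, and let $A^\ell\le A$ be the matrix with the samples on $\ell$ deleted. Then

$$\psi\le CA^\ell\psi+C1_{B^\ell}+y_0+CM^{-c},\qquad y_0=C\big(1_{\{\ell\}}+(A-A^\ell)1\big).$$

The entries of $y_0$ are nonnegative and sum to at most $C$. Iterate this inequality $j_0=\lceil\log M/\sqrt{\log\log M}\rceil$ times, and use $\psi\le C$. We obtain

$$\psi\le\chi+y+(CA)^{j_0}\psi+C^{j_0}M^{-c},$$

where

$$\chi=\min\Big\{C,\ C\sum_{j<j_0}(CA^\ell)^j1_{B^\ell}\Big\},\qquad y=\sum_{j<j_0}(CA)^jy_0 .$$

Note that $C^{j_0}=M^{o(1)}$ and $(C\tau)^{j_0}=M^{-\omega(1)}$. The vector $\chi$ is independent of the cells on $\ell$, and it does not depend on $w$ or $\theta$. Its mean is at most $M^{o(1)-c}$, so $\|\chi\|=o(1)$.

Expand $A^j=(A^\circ+\mathbb EA)^j$. The terms containing $\mathbb EA$ sum to a matrix with entries at most $C^j/M$ in absolute value. Hence

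$$\|y\|_2\le C\sum_{j<j_0}\big((C\tau)^j+C^jM^{-1/2}\big)\le C,$$

$$\|(CA)^{j_0}\psi\|_\infty\le C(C\tau)^{j_0}\sqrt M+C^{j_0}M^{-c}=o(1).$$

Now (∗) gives $\|A\psi\|_\infty=o(1)$. Combining this with (17) and (18) proves the lemma. ∎

*Proof of Theorem 4.* Since $z_0$ is a cosine with mean zero,

$$\alpha_a^*=\frac2D\sum_b\xi_{a,b}\,z_0(a+b),$$

and similarly for columns. For fixed $\theta$ and $t$,

$$\frac1D\log\mathbb Ee^{tD\alpha_a^*/2}=\frac1D\sum_h\log\big(1+p(e^{tz_0(h)}-1)\big)\longrightarrow I_0(t)-1 .$$

The limit is finite and differentiable everywhere. So the Gärtner–Ellis theorem gives, for $s>0$,

$$\Pr(\alpha_a^*\ge s)=M^{-\kappa\mathcal I(s)+o(1)},\qquad \mathcal I(s)=\max_t\Big(\frac{ts}2+1-I_0(t)\Big).$$

The function $\mathcal I$ is continuous, and $\mathcal I(1)=1/\kappa_*$. By the line counts, $\alpha^*$ is $C$-Lipschitz in $\theta$ entrywise. A net of bounded size therefore suffices for uniformity in $\theta$.

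**(a) Above the threshold.** Choose $\eta>0$ with $\kappa\mathcal I(1-2\eta)>1$. By a union bound, with probability $1-o(1)$ every entry of $\alpha^*$ is at most $1-\eta$, for all $\theta$.

Let $K\ge3$, and maximize $E$ over the compact set

$$\{w\in\mathbb S:\ \|w\|_\infty\le K,\ \operatorname{dist}(w,\mathcal M_\rho)\le r\}.$$

By (4), $E$ differs from its full-data value by $O(\tau)$ on this set. Rescale a maximizer to $w=w_0+q$, where $w_0$ is a nearest feature. Then (3) gives $\|q\|^2\le C\tau$. So the distance constraint is inactive, and the Karush–Kuhn–Tucker conditions show that $w$ is admissible.

Suppose that the box constraint is active at a coordinate $i$. Then $|w_i|\ge K$. By (10) and Lemma 7,

$$(1-o(1))|w_i|\le\operatorname{sign}(w_i)\,(\nabla E)_i\le C_\kappa+(1-\eta+o(1))|w_i| .$$

Here $C_\kappa$ does not depend on $K$. Indeed, the convolution in (10) is at most $2$ by (1), and $\beta=\beta^*+o(1)$, where $\beta^*$ is bounded through the line counts.

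For $K>2C_\kappa/\eta$ this is a contradiction. So no inequality constraint is active, and the maximizer is a local maximum on $\mathbb S$.

**(b) Below the threshold.** Choose $\eta>0$ with $\kappa\mathcal I(1+2\eta)<1$. The rows are independent. So with probability $1-O(M^{-2})$, for every $\theta$ there is a row $a$ with $\alpha_a^*\ge1+\eta$.

A local maximum as in the statement is admissible after rescaling, with $\varpi=0$. Take the corresponding row $a$ and the direction $\Delta=(1_{\{a\}},0)$. By (13) and Lemma 7, expression (7) is at least

$$\nu\big(\alpha_a-\bar\alpha-\lambda-O(\nu)\big)\ge\nu\,(\eta-o(1))>0 .$$

This contradicts local maximality. The failure probability is $O(M^{-2})$ for each frequency, so a union bound over the frequencies completes the proof. ∎
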